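\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\ph}{\mathrm{ph}}
\newcommand{\EC}{\mathrm{EC}}
\newcommand{\TED}{\mathrm{TED}}
\newcommand{\LGVR}{\mathrm{LGVR}}
\newcommand{\ef}{\mathit{ef}}

\title{Euler Characteristic Curves for the Expressivity\\ of Topological Edge Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams give graph neural networks access to global structure, but they need not retain the node colors from which they are built. Shin, Jeon, Cho, Cho and Gwon proved that their Topological Edge Diagram (TED) retains them and is strictly more powerful than the Weisfeiler-Lehman (WL) test. We derive this theorem, for all graphs and all injective edge filtrations, from two counting identities and without case analysis. The identities compute the color histogram from the Euler characteristic curve of TED, which turns out to be exactly as powerful as the WL test. The same identities give the corresponding theorem for the neural implementation, the Line Graph Vietoris-Rips (LGVR) Persistence Diagram. There, linear message passing layers suffice, and no universal approximation theorem is needed.
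\end{abstract}

\section{Introduction}

Message passing graph neural networks distinguish no more graphs than the Weisfeiler-Lehman (WL) test does \citep{gin,morris}, and in particular they cannot count connected components. Persistence diagrams are a common remedy. For example, \citet{gfl} learn a node filtration, and \citet{togl} show that suitable node filtrations separate all graphs that the WL test separates. \citet{immonen} characterize the power of $0$-dimensional diagrams for filtrations by node colors and by edge colors.

The central theorem of \citet[Theorem~9]{shin} concerns the \emph{Topological Edge Diagram (TED)}, in which an edge appears at a time that encodes the colors of its two ends. It says that for the stable WL coloring and \emph{every} injective encoding, TED is strictly more powerful than the WL test. Their Theorem~13 transfers this to a neural implementation, the \emph{Line Graph Vietoris-Rips (LGVR) Persistence Diagram}. The only proofs we know are the original ones. They first treat graphs without isolated nodes, in three cases according to how the color histograms differ, and decide for each edge whether it merges components or closes a cycle. They then split general graphs and their diagrams into isolated and non-isolated parts, and treat two more cases. The passage to LGVR uses a perturbation lemma with a coordinatewise sign analysis, followed by universal approximation.

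We avoid the cases by subtracting the two Betti numbers. Every edge lowers $\beta_0-\beta_1$ by one, whatever its topological role and however many edges arrive with it. The color histogram can then be written down from the jumps of this one curve, so there is no need to ask how two histograms might differ. For LGVR, we use the perceptron to move all colors onto one coordinate axis, which removes the sign analysis, and we recover the input of the network as a leading coefficient of its output.

The ingredients have appeared before. That the diagrams of a graph list all its edge values is noted by \citet{ballester}, and underlies the ``missing holes'' of \citet{immonen}. Closest to our first identity is \citet[Proposition~2]{ji}: two graphs of equal order have the same Euler characteristic curves for all edge color filtrations exactly when they have equally many edges of each color pair. Our second identity is the handshake count. \citet{shin} use it inside two of their cases, and \citet{barcelo} also recover node labels from edge labels through degrees. The example for strictness is the standard one, also used by \citet{shin}. Choosing real weights outside a countable set of bad events follows \citet{gin}, \citet{amir} and \citet{bravo}. None of these results is assumed below.

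Our contributions are the following.
\begin{enumerate}
\item We prove Lemma~8 and Theorem~9 of \citet{shin} by a single direct computation (Lemma~\ref{lem:core} and Theorem~\ref{thm:ted}).
\item We identify the part of TED that equals the WL test (Corollary~\ref{cor:exact}).
\item We prove their Theorem~13 with one finite ReLU network that works for graphs of all sizes (Theorem~\ref{thm:lgvr}).
\end{enumerate}

Sections~\ref{sec:prelim} and~\ref{sec:notation} fix the background and notation. Section~\ref{sec:ted} treats TED, Section~\ref{sec:lgvr} treats LGVR, and Section~\ref{sec:conclusion} concludes. The appendices contain two remarks that the proofs do not need.

\section{Preliminaries}\label{sec:prelim}

We recall three standard notions in the form in which we use them.

\subsection{Weisfeiler-Lehman Test}\label{sec:wl}

Give all nodes of all graphs the same color $X_0$, and put
\[
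X_{k+1}(v)=\bigl(X_k(v),\ \ms{X_k(u)\mid u\text{ is adjacent to }v}\bigr),
\]
where double braces denote a multi-set. The \emph{stable WL coloring} gives two nodes the same color exactly when they agree under every $X_k$. The WL test distinguishes two graphs when their multi-sets of stable colors differ. By construction, the stable color of a node determines its degree, all isolated nodes share one color, and all nodes of $2$-regular graphs share one color.

\subsection{Graph Isomorphism Network}

A layer of a graph isomorphism network \citep[GIN;][]{gin} updates the node features $y$ by
\[
y(p)\ \longleftarrow\ \mathrm{MLP}\Bigl((1+\epsilon)\,y(p)+\sum_{q\text{ adjacent to }p}y(q)\Bigr),
\]
where $\epsilon$ is a real weight. A multi-layer perceptron (MLP) is a sequence of affine maps with ReLU between them. A $[0,1]$-valued GIN ends with the logistic function $\sigma(s)=1/(1+e^{-s})$.

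\subsection{Persistence Homology and Vietoris-Rips Filtration}

Let $w$ assign a distance in $(0,\infty]$ to each unordered pair $uv$ of distinct nodes of a graph $G$. The $1$-skeleton of the Vietoris-Rips filtration is the family of graphs
\[
G_t=\bigl(V(G),\ \{uv\mid w(uv)\le t\}\bigr),\qquad 0\le t<\infty .
\]
For $i=0,1$, its persistence diagram $\ph^i(G,w)$ is the multi-set of birth and death times of its $i$-dimensional homology classes \citep{eh}. A point $(s,s')$ is \emph{alive} at time $t$ if $s\le t<s'$. Thus the number of points of $\ph^i(G,w)$ alive at $t$ is the Betti number $\beta_i(G_t)$.

For a graph $(V,E)$ whose boundary map has rank $r$, we have $\beta_0=|V|-r$ and $\beta_1=|E|-r$. This gives Euler's formula $\beta_0-\beta_1=|V|-|E|$.

\section{Notations and conventions}\label{sec:notation}

Let $\Gg$ be a family of finite simple graphs. For the statements about strictness, it should contain the hexagon $C_6$ and the disjoint union $2C_3$ of two triangles. A node coloring $\Cc$ maps the nodes of all graphs in $\Gg$ to a set $\chi\subseteq\RR^N$. We write $n_G(c)$ for the number of nodes of $G$ with color $c$, and call $n_G$ the \emph{histogram} of $G$.

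The coloring satisfies the \emph{degree assumption} if all nodes of a color $c$, in all graphs of $\Gg$, have the same degree, written $\deg(c)$. The \emph{type} $\tau(uv)$ of a pair of distinct nodes is $\ms{\Cc(u),\Cc(v)}$ if $uv$ is an edge, and the empty multi-set otherwise.

\section{Theoretical Framework: Euler Characteristic Curve of TED}\label{sec:ted}

We first recall TED and name the one property of its distances that matters. We then prove the expressivity theorem.

\subsection{Definition of TED and Its Euler Characteristic Curve}

\begin{definition}[\citealp{shin}]
An \emph{edge filtration} $\ef$ is a bounded positive function on the types of the edges that occur in $\Gg$. Put $w(uv)=\ef(\tau(uv))$ on edges and $w(uv)=\infty$ on non-edges, so that the filtration ends at $G$. For injective $\ef$, set $\TED(G,\ef)=(\ph^0(G,w),\ph^1(G,w))$.
\end{definition}

\begin{definition}
Distances $w$ on the graphs of $\Gg$ are \emph{faithful} if they are finite on edges and there is a map $D$, independent of the graph, with $D(w(uv))=\tau(uv)$ for all pairs $uv$. The \emph{Euler characteristic curve} $\EC_G(t)$ is the number of points of $\ph^0(G,w)$ alive at $t$, minus the number of points of $\ph^1(G,w)$ alive at $t$.
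\end{definition}

The distances of TED are faithful because $\ef$ is injective.

\subsection{Theoretical Expressivity of TED}

\begin{lemma}\label{lem:core}
Let $\Cc$ satisfy the degree assumption, and let $w$ be faithful. Then $\EC_G$ determines $|V(G)|$, and it determines $n_G(c)$ for every color $c$ with $\deg(c)>0$.
\end{lemma}

\begin{proof}
Euler's formula for $G_t$ reads
\begin{equation}\label{eq:euler}
\EC_G(t)=|V(G)|-\#\{uv\mid w(uv)\le t\}.
\end{equation}
So $\EC_G(0)=|V(G)|$, and the amount $j_G(t)$ by which $\EC_G$ drops at $t$ is the number of pairs at distance $t$. Counting the edge ends of color $c$, once by nodes and once by edges, gives
\begin{equation}\label{eq:count}
\deg(c)\,n_G(c)=\sum_{t:\ j_G(t)>0} j_G(t)\cdot\bigl(\text{multiplicity of $c$ in $D(t)$}\bigr).
\end{equation}
Now divide by $\deg(c)$.
\end{proof}

In particular, under the degree assumption, TED separates any two graphs that have different histograms and no isolated nodes. This is Lemma~8 of \citet{shin}. Their Theorem~9 follows as well.

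\begin{theorem}\label{thm:ted}
Let $\Cc$ be the stable WL coloring, and let $\ef$ be any injective edge filtration. If the WL test distinguishes $G,H\in\Gg$, then $\TED(G,\ef)\neq\TED(H,\ef)$. Moreover, TED separates a pair of graphs that the WL test does not distinguish.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:core}, $\TED(G,\ef)$ determines the sum of the histogram $n_G$ and all its entries except the one for the color of isolated nodes. Hence it determines $n_G$.

The graphs $C_6$ and $2C_3$ are $2$-regular on six nodes, so they have the same histogram. Their diagrams $\ph^0$ contain $(0,\infty)$ once and twice, respectively.
\end{proof}

This completes the proof of the main theorem. The argument used only $\EC_G$, and that curve contains no more information than the histogram.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:ted}, $\EC_G=\EC_H$ if and only if the WL test does not distinguish $G$ and $H$.
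\end{corollary}

\begin{proof}
We have just recovered $n_G$ from $\EC_G$. Conversely, the stable color of a node determines the multi-set of stable colors of its neighbors. So $n_G$ determines the number of edges of each type, and hence $\EC_G$ by \eqref{eq:euler}.
\end{proof}

\section{Algorithm: LGVR with Linear Message Passing}\label{sec:lgvr}

We now turn to the neural version of the theorem. In view of Lemma~\ref{lem:core}, the task is to make the network produce faithful distances.

\subsection{Construction of LGVR}

The line graph $L_G$ has the edges of $G$ as nodes, two of them being adjacent when they share an end. Let $K_G$ be the complete graph on $V(G)$. Algorithm~1 of \citet{shin} computes $\LGVR(G,\Cc)$ in three stages.
\begin{enumerate}
\item For an MLP $m$ and a scalar $\eta$, write $\hat x=x+\eta\,m(x)$. An edge of type $\ms{x,y}$ receives the feature
\[
\phi(\ms{x,y})=\bigl(\hat x+\hat y,\ |\hat x-\hat y|\bigr)\in\RR^{2N},
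\]
with coordinatewise absolute value. A GIN $P_1$ is run on $L_G$.
\item The edges keep the output of $P_1$, the non-edges receive the zero vector, and a $[0,1]$-valued GIN $P_2$ is run on $L_{K_G}$. Call its output $A(uv)$.
\item $\LGVR(G,\Cc)$ is the pair of persistence diagrams for the distances $A$, with time restricted to $[0,1/2]$.
\end{enumerate}
A network with constant output sees only $|V(G)|$. Expressivity is therefore a statement about suitably chosen weights, here as in the original proof.

\subsection{Theoretical Expressivity of LGVR}

\begin{lemma}\label{lem:weights}
Let $\chi$ be countable, and let $P_1$ and $P_2$ have any numbers $k_1,k_2\ge1$ of layers. There are weights, independent of $\Gg$ and $\Cc$, for which $A$ is faithful and takes values in $(0,1/2)$.
\end{lemma}

\begin{proof}
On any countable subset of a Euclidean space, some linear form with positive coefficients is injective, because the coefficient vectors that fail lie in countably many hyperplanes.

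Write $x^{\pm}=\mathrm{ReLU}(\pm x)$, choose such a form $\ell$ for $\{(x^+,x^-)\mid x\in\chi\}$, and put $f(x)=1+\ell(x^+,x^-)$. Take $\eta=1$ and the MLP $m(x)=f(x)e_1-x^++x^-$, where $e_1$ is the first unit vector. Then $\hat x=f(x)e_1$. Two real numbers are determined up to order by their sum and absolute difference, so $\phi$ is injective. Choose a second such form $\ell'$ for the range of $\phi$. Put $h(uv)=\ell'(\phi(\tau(uv)))>0$ on edges and $h(uv)=0$ on non-edges. Then $h(uv)$ determines $\tau(uv)$.

The range of $\ell'\circ\phi$ generates a countable field $F$, so some real $\theta>2$ is transcendental over $F$. In every GIN layer, take $1+\epsilon=\theta$ and let the MLP be the identity; ReLU has no effect, since all features are non-negative. End $P_2$ with $y\mapsto\sigma(-1-\ell'(y))$. As $\ell'$ commutes with these linear layers,
\begin{equation}\label{eq:z}
A=\sigma(-1-z),\qquad z=(\theta I+B_2)^{k_2}(\theta I+B_1)^{k_1}h\ \ge0 .
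\end{equation}
Here $B_2$ is the adjacency matrix of $L_{K_G}$, and $B_1$ is that of $L_G$, padded with zeros at the non-edges. Thus $0<A<1/2$. Moreover, $z(uv)$ is a polynomial in $\theta$ over $F$ in which $\theta^{k_1+k_2}$ has the coefficient $h(uv)$. By transcendence, the number $A(uv)$ determines this coefficient, and hence $\tau(uv)$.
\end{proof}

We obtain Theorem~13 of \citet{shin}.

\begin{theorem}\label{thm:lgvr}
Let $\chi$ be countable. With the weights just constructed, the following hold for all $G,H\in\Gg$.
\begin{enumerate}
\item If $\Cc$ satisfies the degree assumption, $G$ and $H$ have no isolated nodes, and $n_G\ne n_H$, then $\LGVR(G,\Cc)\ne\LGVR(H,\Cc)$.
\item If $\Cc$ is the stable WL coloring and $n_G\ne n_H$, then $\LGVR(G,\Cc)\ne\LGVR(H,\Cc)$. Moreover, LGVR separates a pair of graphs that the WL test does not distinguish.
\end{enumerate}
\end{theorem}

\begin{proof}
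Since $A<1/2$, restricting time to $[0,1/2]$ loses nothing, and Lemma~\ref{lem:core} applies with $w=A$. This gives both implications, the isolated nodes in the second being counted by subtraction as before.

In both $C_6$ and $2C_3$, an edge meets $2$ other edges and $6$ non-edges, while a non-edge meets $4$ edges and $4$ other non-edges. Write $(\alpha,\gamma)$ for the vector equal to $\alpha$ on edges and $\gamma$ on non-edges. In both graphs $h=(\alpha,0)$ with the same $\alpha>0$, and the factors in \eqref{eq:z} act by
\[
(\alpha,0)\mapsto\bigl((\theta+2)\alpha,\ 0\bigr),\qquad
(\alpha,\gamma)\mapsto\bigl((\theta+2)\alpha+6\gamma,\ 4\alpha+(\theta+4)\gamma\bigr).
\]
They multiply $\alpha-\gamma$ by $\theta+2$ and $\theta-2$, so it stays positive. As $A$ decreases in $z$, the edges of both graphs appear at one common time, before any non-edge. At that time the two diagrams $\ph^0$ have one and two points alive, respectively.
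\end{proof}

\section{Conclusion}\label{sec:conclusion}

The expressivity theorems for TED and LGVR rest on the two identities \eqref{eq:euler} and \eqref{eq:count}. The difference $\beta_0-\beta_1$ reproduces the WL test, and knowing $\beta_0$ separately goes beyond it. Like the original theorem, our result on LGVR assumes exact real arithmetic and says nothing about the weights that training finds. It would be interesting to know how many bits of precision are needed for graphs of a given size.

\appendix

\section{A remark on non-edges and the cut-off $1/2$}

Our weights let the non-edges enter the filtration. The definition of LGVR allows this, although its training loss pushes them above $1/2$. They can be removed by changing only the output map. Fix an injective edge filtration $\ef$ with values in $(0,1/2)$. Since $z(uv)$ determines $\tau(uv)$, some function $\rho$ sends $z(uv)$ to $\ef(\tau(uv))$ on edges and to $3/4$ on non-edges. With $A=\rho(z)$ we get $\LGVR(G,\Cc)=\TED(G,\ef)$ exactly.

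This choice is available on all of $\Gg$ if an MLP may stand for an arbitrary function on a countable set, as in the arguments of \citet{gin} and \citet{shin}. For finite $\Gg$ no such convention is needed, because a ReLU MLP interpolates $\sigma^{-1}\circ\rho$ at finitely many points.

\section{A remark on using only one of the two diagrams}

Neither diagram alone suffices in Theorem~\ref{thm:ted}. The diagram $\ph^1$ is empty for every forest. For $\ph^0$, let $Q$ be a connected $4$-regular graph on nine nodes, and compare $C_5\sqcup K_5\sqcup K_5$ with $C_3\sqcup C_3\sqcup Q$. Their degree sequences differ, so the WL test distinguishes them. Let $a$ and $b$ be the values of $\ef$ on the edges of $2$-regular and $4$-regular components. For both graphs, $\ph^0$ consists of four copies of $(0,a)$, eight copies of $(0,b)$ and three copies of $(0,\infty)$.

\end{document}
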